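# A critical frequency for the survival of musical chords in deep spiking pathways with random delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A spike train evoked by two tones with frequency ratio $\Omega_1/\Omega_2=m/n$ is sent through $L$ layers of neurons. Between layers, each spike suffers an independent bounded delay with Fisher information $J$. A layer may perform any time-invariant computation, provided that its spike rate is at most $\nu$ and its memory fades exponentially, with effective length $\tau$. We prove that if $mn\,\Omega_1\Omega_2>J\nu\tau$, then in the limit of infinite depth the output periodogram at the lowest common harmonic of the tones stays bounded, as it does for noise. Hence only finitely many chords on a given lower tone can keep this regularity. The bound covers layers of boundedly many noisy leaky integrate-and-fire neurons with bounded couplings. Within the general class, the threshold is asymptotically exact for long memory. We construct an idealized pathway, of bounded spike rate but not of bounded width, which carries to any depth every chord with $(1+\varepsilon)mn\,\Omega_1\Omega_2\le J\nu\tau$ whose common harmonic is present in the input train.

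## I. Introduction

Every synapse adds an error to the time of a spike. Neurons can reduce such errors by combining many spikes, so it is not obvious how much temporal order a long pathway must lose. The question of this paper is which signals keep their order after arbitrarily many noisy layers.

Ushakov, Dubkov and Spagnolo [1] gave this question a concrete form. In their model two sensors, driven by tones with frequency ratio $m/n$, excite a noisy interneuron. Its interspike interval (ISI) distribution is a comb of peaks, sharp for small $m,n$ and blurred for large ones. They proposed that consonant chords survive further layers of interneurons, while dissonant chords do not. Their calculation, like their later study of regularity [2], treats a single interneuron.

Propagation through many layers has been studied for particular systems, among them synfire chains [3], regenerative repeaters [4] and linear Gaussian averaging on grids [5]. These analyses fix the rule applied by each layer, and leave open what a better rule could achieve.

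Here we optimize over the rule. For pathways with independent transmission delays, bounded spike rate and fading memory, we find the critical frequency

$$\omega_c=\sqrt{J\nu\tau}.$$

Up to an arbitrarily small loss in the exponent, temporal order at frequency $\omega$ decays at least as the power $\omega^2/\omega_c^2$ of the time lag or of the depth, whichever is smaller (Theorem 1). For long memory, an idealized pathway attains this exponent within a factor $1+\varepsilon$ (Theorem 3). The comb of a chord has frequency $\sqrt{mn\,\Omega_1\Omega_2}$, so the exponent passes through 1 at a definite value of $mn$. In this class of pathways, that gives a threshold form of the proposal of Ref. [1]. For integrate-and-fire layers we prove the loss of dissonances, but not the survival of consonances.

The mechanism is related to the Mermin–Wagner theorem and its power-law version [6], with depth and time as the two dimensions. The threshold is analogous to Jancovici's observation that a harmonic planar solid has divergent peaks without long-range order [7]. Similar marginal estimates exclude periodic behaviour in one-dimensional particle systems [8] and limit synchronization on planar grids [9]. Our one-step estimate extends a known inequality for characteristic functions [10]. The new ingredients are its iteration through arbitrary nonlinear layers and the matching construction.

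We first describe the model and derive the upper bounds. We then give the transmission algorithm, and finally compare the result with the hypotheses of Helmholtz and of Boomsliter and Creel.

## II. Model

The leaky integrate-and-fire (LIF) interneuron obeys

$$\dot v=-\mu v+\sum_e k_e s_e(t)+\sqrt D\,\xi(t). \tag{1}$$

Here $\mu,D>0$, $s_e$ is the train of $\delta$-pulses on the incoming fibre $e$, and $\xi$ is white Gaussian noise. On reaching $v_{th}>0$, the neuron fires and is reset to $v^0$. For a time $T_{ref}>0$ it then ignores its inputs and cannot fire, while the leak and the noise continue to act.

Let $\Omega_1/\Omega_2=m/n$ in lowest terms. The peaks found in Ref. [1] have spacing $2\pi/\Omega_*$, where

$$\Omega_*=n\Omega_1=m\Omega_2,\qquad \Omega_*^2=mn\,\Omega_1\Omega_2 .$$

Let $X_0$ be the train of the interneuron in its periodic regime, seen from a uniformly random time origin. We use only that $X_0$ is stationary and that its spikes are at least $T_{ref}$ apart.

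A *train* is a locally finite collection of spikes, each with a time and a label. The label lies in a standard Borel space. It specifies the fibre and anything else the spike carries. Translation by time $s$ is denoted by $S_s$.

A *pathway* is a Markov chain of trains $X_1,\dots,X_L$. The first train is stationary; it may be $X_0$ copied onto several fibres, or any encoding of $X_0$. The passage from $X_l$ to $X_{l+1}$ has two parts.

* **Transmission.** Every spike keeps its label and is delayed independently. The delay density $p$ vanishes outside $[0,b]$, is absolutely continuous on $\mathbb R$, and has finite Fisher information $J=\int p'^2/p$.
* **Layer $l+1$.** The delayed train is transformed by a Markov kernel that commutes with $S_s$. The kernel may depend on $l$ and $L$.

Short intervals cannot measure survival in such generality, since the last layer could emit pairs of spikes at any prescribed distance. We therefore use the intervals between all pairs of spikes, as is common in auditory physiology [11]. The *regularity* at frequency $\omega$ is

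$$H_L(\omega,T)=\frac1T\,\mathbb E\Big|\sum_{t\in X_L\cap[0,T]}e^{i\omega t}\Big|^2=\frac1T\,\mathbb E\sum_{t,t'\in X_L\cap[0,T]}\cos\omega(t-t'). \tag{2}$$

This is the strength of the comb of spacing $2\pi/\omega$ in the all-order interval histogram. It is bounded in $T$ for a Poisson train, and grows like $T$ for a phase-locked one.

Given one pathway for each $L$, we say that a chord *survives* if

$$\lim_{T\to\infty}\ \liminf_{L\to\infty}H_L(\Omega_*,T)=\infty,$$

and that it is *lost* if $\sup_{T\ge1}\limsup_{L\to\infty}H_L(\Omega_*,T)<\infty$.

We also need the spectral measure $\Gamma_l$ of $X_l$ [12]. For bounded, piecewise continuous $\varphi$ of compact support,

$$\mathbb E\Big|\sum_{t\in X_l}\varphi(t)\Big|^2=\int|\hat\varphi(\lambda)|^2\,\Gamma_l(d\lambda),\qquad \hat\varphi(\lambda)=\int\varphi(t)e^{-i\lambda t}dt. \tag{3}$$

The comb is *present in the input* if $\Gamma_0(\{\Omega_*\})>0$.

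## III. Theoretical study

### A. Presuppositions

A function of a train is *carried* by an interval if it depends only on the spikes in that interval. We make three presuppositions, with constants independent of $l$ and $L$. The last two are required only for the translation-invariant set of inputs that can reach the layer.

1. **Bounded rate.** Each $X_l$, $l\ge1$, has at most $\nu\ell+\nu_0$ spikes in any closed interval of length $\ell$, all fibres counted together.

2. **Fading memory.** There is a probability distribution $(\pi_r)$ on a countable set of lengths $r\ge0$ with the following property. For every $[t_1,t_2]$, the law of the layer's output in that interval, given the input $y$, is $\sum_r\pi_rK_r(y,\cdot)$, where the probability kernel $K_r$ depends only on $y$ in $[t_1-r,t_2]$. Moreover, for some $\gamma>0$,
$$\sum_r\pi_r\,e^{\gamma(r+b)}\le e^{\gamma\tau-2}. \tag{4}$$

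3. **No perfect internal clock.** Given the input, two functions of the output that are bounded by 1 and carried by intervals a distance $d$ apart have covariance at most $C_*e^{-d/C_*}$ in modulus.

Mixtures as in presupposition 2 are familiar for chains with long memory [13]. If a layer remembers only the last $r$ units of time, (4) holds for every $\tau>r+b$, with $\gamma$ large enough.

We put

$$\omega_c=\sqrt{J\nu\tau},\qquad \alpha(\omega)=\frac{\omega^2}{\omega_c^2},\qquad \Psi_a(L,T)=\int_0^T\big(1+\min(s,L)\big)^{-a}ds .$$

All the trains are stationary. Translations therefore act unitarily on the $L^2$ space of each train, with a skew-adjoint generator $\partial$. We write $Q$ and $K$ for conditional expectation through a transmission and through a layer. Both are $L^2$ contractions that commute with translations.

### B. One transmission

**Lemma 1.** *Let $g$ be a bounded real function of the delayed train, carried by $[t_1,t_2]$, and let $\ell=t_2-t_1$. Then $Qg$ lies in the domain of $\partial$. Both $Qg$ and $\partial Qg$ are bounded and carried by $[t_1-b,t_2]$. For every $I>0$,*

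$$\big\|(1+I^{-1/2}\partial)Qg\big\|^2\le\max\Big\{1,\frac{J(\nu(\ell+b)+\nu_0)}{I}\Big\}\,\|g\|^2 . \tag{5}$$

*Proof.* Fix the emitted train $x$. Only its spikes in $[t_1-b,t_2]$ affect $g$. Let $d_i$ be their delays, and put $\Sigma=-\sum_ip'(d_i)/p(d_i)$. This variable has mean zero and variance at most $J(\nu(\ell+b)+\nu_0)$.

For $s$ in a bounded range, $Qg(S_sx)$ is the integral of $g$ against a finite product of densities $p(y_i-x_i-s)$. Since $\int|p'|\le\sqrt J$, it is absolutely continuous in $s$. Its derivative is $g'(S_sx)$, where $g'(x)=\mathbb E[g\Sigma\mid x]$. Thus $\partial Qg=g'$, and the Cauchy–Schwarz inequality gives

$$g'(x)^2\le J(\nu(\ell+b)+\nu_0)\operatorname{Var}(g\mid x).$$

By skew-adjointness, the left side of (5) equals $\|Qg\|^2+\|g'\|^2/I$. It remains to use $\|g\|^2=\|Qg\|^2+\mathbb E\operatorname{Var}(g\mid x)$. ∎

### C. The attenuation multiplier

An observation at the output depends on about $\nu\tau k$ spikes emitted $k$ layers earlier. Together they carry Fisher information about $J\nu\tau k$ on a common time shift. The next estimate combines these restrictions for all $k$.

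**Proposition 1.** *Assume presuppositions 1 and 2. Let $f$ be a bounded real function carried by an interval of length $\ell$. For $0\le j<L$, let $u_j=\mathbb E[f(X_L)\mid X_{L-j}]$, and let $\Lambda_j$ be the spectral measure of $u_j$ under translations. Then*

$$\int W_j\,d\Lambda_j\le2\|f\|^2,\qquad W_j(\lambda)=\prod_{k=1}^j\Big(1+\frac{\alpha(\lambda)}{k+\kappa}\Big),\qquad \kappa=\frac{\nu\ell+\nu_0}{\nu\tau}. \tag{6}$$

*Proof.* Put $I_k=J\nu\tau(k+\kappa)$ and $A_k=1+I_k^{-1/2}\partial$. The integral in (6) is $\|A_1\cdots A_ju_j\|^2$.

Let $r_1,r_2,\dots$ be independent with law $\pi$, and denote the average over them by $\langle\cdot\rangle$. Put $R_k=\sum_{i\le k}(r_i+b)$ and define

$$g_0=f,\qquad g_k=A_kQK_{r_k}g_{k-1}.$$

Here $K_{r_k}$ belongs to layer $L-k+1$ and to the interval carrying $g_{k-1}$. By Lemma 1, each $g_k$ is bounded and carried by an interval of length $\ell+R_k$.

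Jensen's inequality gives $\sum_r\pi_r\|K_rg\|^2\le\|g\|^2$. At step $k$, the factor in (5) is at most $Y_k=\max\{1,R_k/(k\tau)\}$. Averaging successively over $r_j,\dots,r_1$, we obtain

$$\Big\langle\frac{\|g_j\|^2}{Y_1\cdots Y_j}\Big\rangle\le\|f\|^2 . \tag{7}$$

To bound the product, let $\tau'=\tau-2/\gamma$, which is positive by (4), and set

$$z=\frac\gamma2\sup_{k\ge0}(R_k-\tau'k).$$

By (4), $e^{\gamma(R_k-\tau'k)}$ is a nonnegative supermartingale. Hence $\mathbb P(z>t)\le e^{-2t}$ and $\langle e^z\rangle\le2$. Also $R_k\le\tau'k+(\tau-\tau')z$, so $Y_k\le\max\{1,z/k\}$ and

$$Y_1\cdots Y_j\le\frac{z^{\lfloor z\rfloor}}{\lfloor z\rfloor!}\le e^z .$$

Together with (7) and the Cauchy–Schwarz inequality, this gives $\langle\|g_j\|\rangle^2\le2\|f\|^2$.

Finally, $A_1\cdots A_ku_k=\langle g_k\rangle$ by induction on $k$. Indeed, $u_k=QKu_{k-1}$ and the full operator $QK$ commutes with $\partial$, so

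$$A_1\cdots A_{k-1}u_k=\langle QK_{r_k}g_{k-1}\rangle .$$

The closed operator $A_k$ can be applied termwise because $\langle\|g_k\|\rangle<\infty$. This proves (6). ∎

For $x>0$ we have $\ln(1+\alpha/x)\ge\alpha/(x+\alpha)\ge\alpha\ln\frac{x+\alpha+1}{x+\alpha}$. Summing over $x=k+\kappa$ yields

$$W_j(\lambda)\ge\Big(\frac{1+j}{1+\kappa+\alpha(\lambda)}\Big)^{\alpha(\lambda)} . \tag{8}$$

### D. Regularity of the output train

**Theorem 1.** *Assume presuppositions 1–3. Let $\omega>0$ and $0<a<\alpha(\omega)$. Then*

$$H_L(\omega,T)\le C\,\Psi_a(L,T)\qquad\text{for all }L\ge1,\ T\ge1. \tag{9}$$

*The constant depends only on $\omega$, $a$, $p$ and the constants in the presuppositions.*

*Proof.* Choose a continuous real $\chi$, supported in $[0,1]$, with $\hat\chi\ne0$ on $[0,2\omega]$. Put $f(x)=\sum_{t\in x}\chi(t)$. This function is bounded by presupposition 1, and $\Lambda_0=|\hat\chi|^2\Gamma_L$. Let

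$$C_j(s)=\mathbb E[u_j\cdot u_j\circ S_s]=\int e^{i\lambda s}\Lambda_j(d\lambda).$$

*Distant observations are decoupled in the last layers.* We claim that

$$|C_0(s)-C_j(s)|\le Ce^{-c|s|}\qquad\text{for }|s|\ge4\tau j,\ j<L. \tag{10}$$

It suffices to consider large positive $s$. Each function $g$ in the list $f,\ Kf,\ QKf,\dots,u_j$ is an average of functions bounded by $\|f\|_\infty$ and carried by $[-R_j,1]$. By (4), the terms with $R_j>s/2$ have total weight at most $e^{\gamma(\tau j-s/2)}\le e^{-\gamma s/4}$. Once these terms are discarded, $g$ and $g\circ S_s$ are carried by intervals a distance $s/2-1$ apart.

In passing from $g$ to the next function of the list, $\mathbb E[g\cdot g\circ S_s]$ changes by the mean conditional covariance of the two factors. For the truncated functions, this covariance is exponentially small across a layer, by presupposition 3. Across a transmission it is zero when $s/2-1>b$, because the two factors depend on different delays. There are $2j\le s/(2\tau)$ steps, and (10) follows.

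*Localization in frequency.* Let $\omega_1=\omega_c\sqrt a<\omega$. Take a smooth $\psi$ with $0\le\psi\le1$, supported in $(\omega_1,2\omega)$ and equal to 1 near $\omega$. Write $\psi/|\hat\chi|^2=\hat\phi$, where $\phi$ is a Schwartz function. Then

$$\Phi(s):=\int e^{i\lambda s}\psi(\lambda)\,\Gamma_L(d\lambda)=\int\phi(t)\,C_0(s-t)\,dt .$$

Set $j=\min\{L-1,\lfloor|s|/(8\tau)\rfloor\}$. Replacing $C_0$ by $C_j$ in the last integral causes an error that decays faster than any power of $|s|$. This follows from (10) for $|t|\le|s|/2$, and from the decay of $\phi$ elsewhere. After the replacement, the integral is at most $C\Lambda_j([\omega_1,2\omega])$ in modulus. By (6) and (8), this is at most $C(1+j)^{-a}$. Hence

$$|\Phi(s)|\le C\big(1+\min(|s|,L)\big)^{-a}. \tag{11}$$

*The periodogram.* By (3), $H_L(\omega,T)=\int F_T(\lambda-\omega)\Gamma_L(d\lambda)$, where

$$F_T(x)=\int_{-T}^T\Big(1-\frac{|s|}T\Big)e^{ixs}ds\le\frac4{Tx^2}.$$

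The contribution of $\psi\Gamma_L$ is at most $\int_{-T}^T|\Phi|\le C\Psi_a(L,T)$.

Applying (3) to $\varphi=e^{i\lambda_0t}\mathbf 1_{[0,1]}$ for each $\lambda_0$ shows that $\Gamma_L$ gives uniformly bounded mass to unit intervals. The contribution of $(1-\psi)\Gamma_L$ is therefore at most $C/T$. Since $\Psi_a(L,T)\ge2^{-a}$, we obtain (9). ∎

Dividing (9) by $T$ and letting $T\to\infty$ gives $\Gamma_L(\{\omega\})\le CL^{-a}$. Thus no exact spectral line at a nonzero frequency survives infinite depth. What may remain is a peak of unbounded height, and only if $\omega\le\omega_c$.

### E. Integrate-and-fire layers

An LIF neuron has no finite memory cutoff, so the presuppositions need a proof. We use the standard method of drift and minorization [14].

**Proposition 2.** *Let each layer consist of at most $N_0$ neurons (1), with common parameters and independent noises. Let them be coupled only to fibres from the preceding layer, with $|k_e|\le k_{\max}$. Suppose each $X_l$ consists of at most $F$ fibres, each carrying the spikes of one such neuron. Then presuppositions 1–3 hold with $\nu=F/T_{ref}$, $\nu_0=F$ and a finite $\tau$. The constants do not depend on $L$ or on the wiring.*

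*Proof.* Presupposition 1 follows from refractoriness. Put $T_0=2T_{ref}+1$. In any period of this length, the total absolute input to a neuron is at most a constant $q$. The state of a layer consists of the potentials and the remaining refractory times. Let $V$ be the sum of the absolute values of the potentials.

*Drift.* For one neuron, let $Z$ solve $\dot Z=-\mu Z+\sqrt D\xi$ with $Z(0)=0$. Let $t'$ be the last reset before $t\le T_0$, or $t'=0$ if there is none. Then

$$\big|v(t)-e^{-\mu(t-t')}v(t')-Z(t)+e^{-\mu(t-t')}Z(t')\big|\le q. \tag{12}$$

Since $\sup_{t\le T_0}|Z(t)|$ is integrable, $\mathbb EV(t)\le e^{-\mu t}V(0)+\beta$ for $t\le T_0$, with a constant $\beta$.

*Minorization.* Put $\sigma(t)=\sinh\mu t/\sinh\mu$. Choose $y_0$ such that $y_0(\sigma(t)+\sigma(1-t))\ge2q+1$ on $[0,1]$. Let $\varrho_*$ be the law under which all neurons are non-refractory, with independent potentials uniform on $[-y_0-1,-y_0]$.

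We claim that for every $R$ there is $\epsilon_R>0$ with the following property. From any state with $V\le R$, and for any input, the transition law over time $T_0$ dominates $\epsilon_R\varrho_*$. By conditional independence, it suffices to treat one neuron.

For any $y_1$, the event

$$|Z(t)+y_1(1-e^{-\mu t})|\le1\quad\text{for all }t\le2T_{ref}$$

has positive probability. On this event, (12) gives

$$v(t)\le\max(R,|v^0|)+q+2-y_1\big(1-e^{-\mu(t-t')}\big).$$

For $y_1$ large, $v(t)\le-y_0$ whenever $t-t'\ge T_{ref}$. The neuron can therefore fire at most once, and only before $T_{ref}$. At time $2T_{ref}$ it is non-refractory, with a potential $y$ in a fixed compact subset of $(-\infty,-y_0]$.

During the last unit of time, ignore the threshold for the moment. The final potential $y'$ has a Gaussian density that is bounded below on $[-y_0-1,-y_0]$. Given $y'$ in this interval, the path is the sum of three terms: $\sigma(1-t)y+\sigma(t)y'$, an input term of modulus at most $2q$, and a centred Ornstein–Uhlenbeck bridge. With a fixed positive probability the bridge stays below 1, and then the threshold is not reached. This proves the claim.

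*Presupposition 2.* Let $\vartheta=e^{-\mu T_0}$ and $\beta_*=2\beta/(1-\vartheta)$. Let $\mathcal C$ be the set of state laws with mean $V$ at most $\beta_*$, and enlarge $\beta$ so that $\varrho_*\in\mathcal C$. Put $\epsilon_0=\frac12\min(\epsilon_{2\beta_*},1-\vartheta)$.

Every $\varrho\in\mathcal C$ gives mass at least $1/2$ to $\{V\le2\beta_*\}$. For a transition kernel $P$ over time $T_0$, it follows that

$$\Theta(\varrho)=\frac{\varrho P-\epsilon_0\varrho_*}{1-\epsilon_0}$$

is a probability measure. Its mean $V$ is at most $(\vartheta\beta_*+\beta)/(1-\epsilon_0)\le\beta_*$. Thus $\Theta$ is an affine map of $\mathcal C$ into itself.

Let $\Theta_i$ correspond to the period $[t_1-iT_0,\,t_1-(i-1)T_0]$. As the layer is started from rest further and further in the past, the law of its state at $t_1$ converges in total variation to

$$\sum_{i\ge0}\epsilon_0(1-\epsilon_0)^i\,\Theta_1\circ\cdots\circ\Theta_i(\varrho_*).$$

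This limit defines the layer's kernel, which commutes with translations. The $i$-th term involves only the input after $t_1-iT_0$. Presupposition 2 thus holds with geometric weights, and (4) holds for small $\gamma$ and large $\tau$.

*Presupposition 3.* We may assume that the earlier function $g$ takes values in $[0,1]$. Reweight the probability by $(1+g)/\mathbb E(1+g)$. At the end of the interval carrying $g$, the reweighted state has mean $V$ at most $2\beta_*$. Its law enters $\mathcal C$ after a fixed number of periods. From then on, the identity $\varrho P=\epsilon_0\varrho_*+(1-\epsilon_0)\Theta(\varrho)$ shows that it approaches the original law geometrically in total variation. This is the required covariance bound. ∎

### F. Layers between the sensors and the interneuron

If the two tones travel separately before they meet, the ordinary ISI distribution of Ref. [1] obeys a law with the same exponent.

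Let sensor $i=1,2$ emit a train that satisfies presupposition 1 and whose law has period $2\pi/\Omega_i$. Translate this train by $\theta_i$ and use it as the first train of pathway $i$. The two sensors and their pathways are independent, and the two outputs drive the interneuron (1).

For a bounded Borel set $\mathcal E\subset(0,\infty)$, let $\rho_L(\mathcal E;\theta_1,\theta_2)$ be the time-averaged mean rate of the interneuron's ISIs with length in $\mathcal E$. Let $\bar\rho_L(\mathcal E)$ be its average over $\theta_1,\theta_2$. The latter is the fully blurred distribution, in which the tones have no phase relation.

**Theorem 2.** *If both pathways have $L\ge2$ layers and satisfy presuppositions 1 and 2, then*

$$|\rho_L(\mathcal E;\theta_1,\theta_2)-\bar\rho_L(\mathcal E)|\le C\,L^{-mn\,\Omega_1\Omega_2/(J\nu\tau)} .$$

*The constant is independent of $L,\theta_1,\theta_2$, and depends on $\mathcal E$ only through $\sup\mathcal E$.*

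*Proof.* Count the interneuron's spikes in $[0,1]$ whose preceding interval has length in $\mathcal E$. The proof of Proposition 2 applies to the interneuron. It expresses the conditional mean of this count, given the outputs of the pathways, as a mixture $\sum_r\pi'_rg_r$. The weights decay exponentially, the $g_r$ are uniformly bounded, and $g_r$ is carried by an interval of length $\ell=1+\sup\mathcal E+r$.

Fix $r$. By presupposition 2 and the pointwise bound in the proof of Lemma 1, the mean of $g_r$ is Lipschitz in $\theta_1,\theta_2$. Let $c_{j_1j_2}$ be its Fourier coefficient at $e^{i(j_1\Omega_1\theta_1+j_2\Omega_2\theta_2)}$.

Now take the $\theta_i$ independent and uniform over their periods, so that each pathway is stationary. Conditional expectation given $\theta_i$ is a contraction that commutes with translations. Consider, for one pathway, the map

$$f\mapsto A_1\cdots A_{L-1}\,\mathbb E[f\mid\theta_i]$$

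on functions carried by our interval. By Proposition 1, its norm is at most $\sqrt2$. The tensor product of the two maps has norm at most 2. With $W=W_{L-1}$, this means

$$\sum_{j_1,j_2}W(j_1\Omega_1)\,W(j_2\Omega_2)\,|c_{j_1j_2}|^2\le4\|g_r\|_\infty^2 .$$

Time averaging retains only the terms with $j_1\Omega_1+j_2\Omega_2=0$, that is, $(j_1,j_2)=j(n,-m)$. The term $j=0$ gives the contribution to $\bar\rho_L$. For $j\ne0$ we have $|c_{jn,-jm}|\le2\|g_r\|_\infty/W(j\Omega_*)$.

Put $\alpha=\alpha(\Omega_*)$. Comparing the first factors of $W(j\Omega_*)$ and $W(\Omega_*)$, and then using (8), we get

$$W(j\Omega_*)\ge\frac{\alpha j^2}{1+\kappa+\alpha}\,W(\Omega_*)\ge\frac{\alpha j^2L^\alpha}{(1+\kappa+\alpha)^{\alpha+1}} .$$

The sum over $j\neq0$ is thus at most $C(1+r)^{\alpha+1}L^{-\alpha}$. Averaging with the weights $\pi'_r$ completes the proof. ∎

## IV. The transmission algorithm

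We return to a single pathway placed after the interneuron, and show that the exponent in Theorem 1 is asymptotically optimal.

**Theorem 3.** *Fix $p$, a rate $\nu>1/T_{ref}$ and $0<\varepsilon<1$. For every sufficiently large $\tau$ there are pathways, one for each $L\ge2$, that satisfy presuppositions 1–3 with these $\nu$ and $\tau$. Their first layer reads $X_0$ without delay, and their rules do not depend on the law of $X_0$. For $0<\omega\le\omega_c/\varepsilon$ and $T\ge1$,*

$$H_L(\omega,T)\ge\tfrac12e^{-3a}\,\Gamma_0(\{\omega\})\,\Psi_a(L,T),\qquad a=(1+\varepsilon)\,\alpha(\omega). \tag{13}$$

In this construction the labels are finite lists of real numbers. Section IV C replaces them by finite label sets whose size depends on $L$.

### A. Construction

We use a theorem of Port and Stone [15]. For a compactly supported density with finite Fisher information $J$, the Pitman estimator of a location from $B$ samples is translation equivariant and, for large $B$, unbiased. Its variance $\varsigma^2$ satisfies $B\varsigma^2\to1/J$. In our case its error is at most $b$ in modulus, since it is an average of locations compatible with the samples.

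Fix $B$ so large that, with $G=(B+1)/\nu$,

$$J\varsigma^2(B+2)<1+\varepsilon,\qquad G>2b,\qquad 1/T_{ref}+1/G<\nu .$$

Put

$$\Delta=3G+b,\qquad M=\tau-\Delta,\qquad N=\Big\lfloor\frac{M-3\Delta}{G+1/\nu}\Big\rfloor .$$

As $\tau\to\infty$ we have $N\sim\nu\tau/(B+2)$. For large $\tau$, therefore, $M\ge4\Delta$, $GN\ge1$ and

$$\omega^2\varsigma^2/N\le(1+\varepsilon)\alpha(\omega)\quad\text{for all }\omega. \tag{14}$$

The pathway works in five steps.

1. **Ticks.** Each layer has its own independent stationary renewal sequence of ticks, with gaps uniform on $[G,G+1/\nu]$.

2. **Bursts.** At a tick $x$, a layer $l<L$ emits spikes at the times $x+i/\nu$, $i=0,\dots,B$, labelled by $i$. Spike 0 is the *header*. Its label also contains the record defined in step 4.

3. **Estimates.** The receiving layer subtracts $i/\nu$ from the arrival time of spike $i$. Since $G>2b$, the bursts then form separate clusters. From spikes $1,\dots,B$ it computes the Pitman estimate $\hat x=x+\eta_x$ of the tick.

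4. **Records.** The record at a tick $x$ describes the period $[x-M,x]$, with all times measured from $x$. It lists the layer's own ticks. In layer 1 it also lists the spikes of $X_0$. In later layers it lists, for each burst wholly received in this period, the estimate of its tick and the arrival time and label of its header.

5. **Output.** At each of its ticks $t$, layer $L$ computes the numbers $u+h(t)-t$ for the input spikes $u$ known to it, where $h(t)$ is the estimation error defined below. It fires at those times $u+h(t)+LM/2$ that fall between $t$ and its next tick.

We must show that step 5 is possible. Put

$$\mathcal I_k=[\,t-k(M-\Delta),\ t-k\Delta\,].$$

We claim that the record at $t$ contains, nested within it, the records of all ticks of layer $L-k$ in $\mathcal I_k$, for $k<L$.

A burst with tick $x\in\mathcal I_{k+1}$ appears in the record of every tick of the next layer that lies in $[x+G+b,\,x+M]$. For $k=0$ this interval contains $t$. For $k\ge1$ it meets $\mathcal I_k$ in an interval of length at least $2G$, which contains a tick. The claim follows by induction. The same argument shows that all spikes of $X_0$ in $\mathcal I_L$ are recorded.

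Bursts arrive in order, so the known ticks of each layer form an unbroken run. Consecutive records overlap. Hence all differences between times recorded by the same layer are known exactly.

To compare different layers, set $t_0=t$. Let the *anchor* $t_k$ be the last tick of layer $L-k$ whose header arrived no later than $t_{k-1}-\Delta$. Then $\Delta\le t_{k-1}-t_k\le2\Delta$. By the choice of $N$, the $kN$ consecutive ticks ending with $t_k$ lie in $\mathcal I_k$.

For each of these ticks $x$, the difference $(\hat x-t_{k-1})-(x-t_k)$ is known. The average of these differences is $t_k-t_{k-1}+\bar\eta_k$, where $\bar\eta_k$ is the mean of the $kN$ errors $\eta_x$. Summing over $k$ and adding the known number $u-t_{L-1}$ gives $u+h(t)-t$, with

$$h(t)=\sum_{k=1}^{L-1}\bar\eta_k . \tag{15}$$

Since $|h(t)|\le Lb$ and $M\ge4\Delta$, every input spike required in step 5 lies in $\mathcal I_L$. Between consecutive ticks, the output is therefore an exact translate of a piece of $X_0$.

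We now check the presuppositions.

* Spikes of layers $l<L$ are at least $1/\nu$ apart. Layer $L$ has at most $\ell/T_{ref}+\ell/G+2\le\nu\ell+2$ spikes in an interval of length $\ell$.
* Each layer uses input at most $r=M+2G$ old, and $r+b=\tau-G$. Thus (4) holds with $\gamma=2/G$.
* Given the input, the output in an interval depends only on the ticks within distance $M+2G$ of it. The renewal sequence mixes exponentially, because its age process satisfies Doeblin's condition [14].

### B. Accuracy of the algorithm

*Proof of (13).* Extend $h$ and the anchors to all times by keeping them constant between the ticks of layer $L$. The ticks and $h$ are independent of $X_0$. Given them, the sum of $e^{i\omega t}$ in (2) has the form $\sum_{u\in X_0}\varphi(u)$, where

$$\hat\varphi(\omega)=e^{i\omega LM/2}\int_0^Te^{i\omega h(t)}dt .$$

Keeping only the atom at $\omega$ in (3), we obtain

$$H_L(\omega,T)\ge\frac{\Gamma_0(\{\omega\})}T\int_0^T\!\!\int_0^T\mathbb E\cos\omega\big(h(t')-h(t)\big)\,dt\,dt'. \tag{16}$$

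Fix $s=t'-t\ge0$, and condition on all ticks and all header delays. This fixes the anchors. The errors $\eta_x$ remain independent and centred, because headers are not used in the estimates.

Suppose the two anchors in layer $L-k$ are $d_k$ ticks apart. Then $h(t')-h(t)=\sum_xw_x\eta_x$, and that layer contributes $2\min(d_k,kN)$ nonzero weights, each of modulus $1/(kN)$. Consequently

$$\sum_xw_x^2=\sum_{k<L}\frac{2\min(d_k,kN)}{(kN)^2},\qquad\sum_x|w_x|^3\le\frac4{N^2}.$$

The anchor $t_k(t)$ is nondecreasing in $t$, and $t_k(t)-t$ is bounded and stationary. Hence $\mathbb E[t_k(t')-t_k(t)]=s$, and so $\mathbb Ed_k\le s/G$ for every $k$. Using $GN\ge1$, we find

$$\mathbb E\sum_xw_x^2\le\frac2N\sum_{k<L}\min\Big(\frac1k,\frac s{k^2}\Big)\le\frac2N\Big(3+\ln\big(1+\min(s,L)\big)\Big). \tag{17}$$

For small $\theta$ we have $\ln\mathbb Ee^{i\theta\eta}=-\theta^2\varsigma^2/2+O(|\theta|^3)$. Here $\omega=O(\sqrt N)$, so every $\omega w_x$ is $O(N^{-1/2})$. The remainders add up to $O(\omega^3/N^2)=O(N^{-1/2})$, uniformly in $L$ and $s$. For large $\tau$, the conditional mean of the cosine is therefore at least

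$$\tfrac12\exp\Big(-\tfrac12\omega^2\varsigma^2\sum_xw_x^2\Big).$$

Jensen's inequality, (17) and (14) now give

$$\mathbb E\cos\omega\big(h(t')-h(t)\big)\ge\tfrac12e^{-3a}\big(1+\min(s,L)\big)^{-a}.$$

For any nonincreasing function $g$, $2\int_0^T(1-s/T)g(s)\,ds\ge\int_0^Tg(s)\,ds$. Substitution into (16) proves (13). ∎

### C. Finitely many fibres

Fix $L$ and a positive lower bound on $\Gamma_0(\{\omega\})$. Let each record indicate its anchor explicitly, and round all recorded times to a fine grid. The labels then take finitely many values, so each label can be regarded as a separate fibre.

Ticks, bursts and input spikes are each separated by fixed positive distances, so overlapping records are still matched correctly. The computed firing times change by at most some $\delta$, which can be made arbitrarily small. For small $\delta$ the rate bound is preserved. A spike can be gained or lost only within $\delta$ of a tick or of an end of $[0,T]$, and this has probability $O(\delta)$ per unit time.

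The sum of $e^{i\omega t}$ in (2) thus changes by $O(T\sqrt\delta)$ in $L^2$. By (13), its norm before rounding is at least $cT(1+L)^{-a/2}$. For small $\delta$, (13) therefore remains valid for all $T\ge1$, with $\frac14$ in place of $\frac12$.

## V. Hypotheses of consonance and dissonance

As $L\to\infty$, $\Psi_a(L,T)$ tends to $\int_0^T(1+s)^{-a}ds$. This is bounded in $T$ exactly when $a>1$. Theorems 1 and 3 and Proposition 2 therefore give the following.

**Corollary.** *Let $\Omega_1/\Omega_2=m/n$ in lowest terms.*

1. *If $mn\,\Omega_1\Omega_2>J\nu\tau$, the chord is lost in every family of pathways satisfying presuppositions 1–3. This includes the LIF pathways of Proposition 2.*
2. *Let $\nu>1/T_{ref}$, and let $\tau$ be large enough for Theorem 3. In the pathways of that theorem, every chord with $(1+\varepsilon)\,mn\,\Omega_1\Omega_2\le J\nu\tau$ survives, provided its comb is present in the input.*

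For a fixed lower tone $\Omega_2$, survival requires $m\le\omega_c/\Omega_2$. Only finitely many ratios qualify. If, for example, $6<\omega_c/\Omega_2<7$, the admissible ratios in $(1,2]$ are

$$2/1,\quad3/2,\quad4/3,\quad5/3,\quad5/4,\quad6/5 .$$

These are the octave, the fifth, the fourth, the major sixth and the two thirds. The ratios $9/8$, $16/15$ and $45/32$ are lost. As an illustration of scale only, $J^{-1/2}=0.25$ ms, $\nu\tau=10$ and a lower tone of 300 Hz give $\omega_c/\Omega_2\approx6.7$.

Helmholtz [16] associated consonance with the coincidence of low partials, which avoids beats. The frequency $\Omega_*$ is exactly the first coincident harmonic. In our criterion it must be low because of timing noise, even when the tones are pure.

Boomsliter and Creel [17] associated consonance with a short overall period $T_{state}=2\pi n/\Omega_2$. Since $\Omega_*=\Omega_1\Omega_2T_{state}/2\pi$, the condition $\Omega_*<\omega_c$ is the same as

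$$T_{state}<\frac{2\pi\omega_c}{\Omega_1\Omega_2}.$$

The quantities singled out by the two hypotheses thus enter one inequality. Ranking intervals by the product $mn$ is itself an old idea, going back to Benedetti [18]. Here that product appears in a decay exponent.

## VI. Discussion and conclusions

For pathways with independent delays, bounded spike rate and fading memory, the best possible preservation of temporal order is governed by the single number $J\nu\tau$. The upper bound holds for every rule in this class, and the construction approaches it when the memory is long. At fixed $J$, $\nu$ and $\tau$, additional neurons cannot raise the critical frequency. Doubling it requires four times as many spikes per memory time.

The results have several limits.

* The optimal pathway is not an LIF network, and its number of fibres grows with the depth. We have not proved that any chord survives in a pathway of bounded width.
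* The value of $\tau$ supplied by Proposition 2 is finite, but is not intended as a physiological estimate.
* In the survival statement, the presence of the comb in the input is a hypothesis. We have not verified it for particular parameters of Eq. (1).
* Loss of a chord means loss of its common comb. The separate tones may persist, and the ratio may still be conveyed by which fibres are active.
* The case $mn\,\Omega_1\Omega_2=J\nu\tau$ is not decided.

The main remaining question is whether a fixed number of realistic neurons per layer can achieve a power law at all.

## References

[1] Yu. V. Ushakov, A. A. Dubkov and B. Spagnolo, *The spike train statistics for consonant and dissonant musical accords*, arXiv:0911.5243; Phys. Rev. E **81**, 041911 (2010).

[2] Yu. V. Ushakov, A. A. Dubkov and B. Spagnolo, Phys. Rev. Lett. **107**, 108103 (2011).

[3] M. Diesmann, M.-O. Gewaltig and A. Aertsen, Nature **402**, 529 (1999).

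[4] H. E. Rowe, Bell Syst. Tech. J. **37**, 1543 (1958).

[5] P. Jiradilok and E. Mossel, *Gaussian broadcast on grids*, arXiv:2402.11990.

[6] N. D. Mermin and H. Wagner, Phys. Rev. Lett. **17**, 1133 (1966); O. A. McBryan and T. Spencer, Commun. Math. Phys. **53**, 299 (1977).

[7] B. Jancovici, Phys. Rev. Lett. **19**, 20 (1967).

[8] T. S. Mountford, J. Math. Kyoto Univ. **35**, 43 (1995); A. F. Ramírez and S. R. S. Varadhan, J. Math. Kyoto Univ. **36**, 863 (1996).

[9] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, Math. Stat. Learn. **1**, 227 (2018).

[10] Z. Zhang, C. R. Math. Acad. Sci. Paris **344**, 327 (2007).

[11] P. A. Cariani and B. Delgutte, J. Neurophysiol. **76**, 1698 (1996).

[12] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed. (Springer, 2003), Ch. 8.

[13] F. Comets, R. Fernández and P. A. Ferrari, Ann. Appl. Probab. **12**, 921 (2002).

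[14] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. (Cambridge University Press, 2009).

[15] S. C. Port and C. J. Stone, *Fisher information and the Pitman estimator of a location parameter*, Ann. Statist. **2**, 225 (1974).

[16] H. L. F. Helmholtz, *On the Sensations of Tone* (Dover, 1954).

[17] P. Boomsliter and W. Creel, J. Music Theory **5**, 2 (1961).

[18] H. F. Cohen, *Quantifying Music* (Reidel, 1984).
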